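# How Long Can a Spectral Filter Run? Over-Filtering in Heavy-Tailed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean estimator Filterpd deletes $T$ of its $n$ samples, one at a time, with probabilities proportional to squared projections on a leading eigenvector. Its theory takes $T$ of order $\log(1/\delta)$, and existing analyses of spectral filters charge a bias of order $\sqrt{T/n}$ for running longer. We ask what the extra deletions really cost. For symmetric distributions with finite variance, in any dimension, the error is at most the sub-Gaussian rate times $(n/(n-T))^2$, and the exponent is sharp. In fixed dimension, the filter is therefore consistent for all such distributions exactly when many more than $n^{3/4}$ points survive. Up to logarithms, the bound needs no moments. For skewed distributions with bounded fourth moments, the bias is only linear in $T/n$. All upper bounds concern the unmodified algorithm and allow adversarial contamination.

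## 1 Introduction

Spectral filters estimate a mean by discarding points that lie far out in a direction of large variance (Diakonikolas et al., 2016). The paper *Efficient Estimators for Heavy-Tailed Machine Learning* (Anonymous) studies a particularly simple filter, Filterpd. It has no threshold and no stopping rule, and its only parameter is the number $T$ of deletions. That paper proves a sub-Gaussian bound for $T\asymp\log(1/\delta)$, assuming bounded fourth moments and a large sample.

Its practical part is set elsewhere. The streaming heuristic discards a fixed fraction of every batch, and tails are measured against symmetric $\alpha$-stable laws, which have no variance. Moreover, a user who knows neither the confidence level nor the number of outliers will choose $T$ generously. What happens when the filter runs far too long?

There is reason to worry. Scores are centered at the current mean, so an error in that mean causes deletions on the opposite side, which enlarge the error. The filter also chooses up to $n$ directions adaptively, and could overfit. We show that it does not overfit, and we find the exact worst-case rate of the feedback.

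Our contributions are these:

- For symmetric data, over-filtering costs at most a factor $(n/(n-T))^2$ (Theorem 1). Up to logarithms, this holds without any moments (Theorem 2).
- Under the moment assumption of Anonymous, and without symmetry, the bias is $O(T/n)$ (Theorem 3).
- The exponent $2$ cannot be improved, and symmetry can break when $n^{3/4}$ points remain (Theorem 4).

**Notation and other definitions.** We write $\|\cdot\|$ for Euclidean and operator norms, and $r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|$ for a covariance $\Sigma\neq0$. A vector $X$ is *symmetric about* $\mu$ if $X-\mu$ and $\mu-X$ have the same law. It has *bounded fourth moments* if $\mathbb E\langle v,X-\mu\rangle^4\le C_4(v^\top\Sigma v)^2$ for all $v$. The positive constants $c,C$, and those hidden in $\lesssim$, are universal, except that they depend on $C_4$ in Theorem 3 and its proof. Throughout, $0<\delta<1/4$.

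## 2 Mean Estimation with Too Many Deletions

**Definition 1.** An *$\varepsilon$-corrupted sample* $z_1,\dots,z_n\in\mathbb R^p$ from $P$ arises from i.i.d. $x_1,\dots,x_n\sim P$ when an adversary inspects them and replaces at most $\varepsilon n$. The case $\varepsilon=0$ is the usual heavy-tailed model.

The benchmark is the Gaussian deviation bound

$$\mathrm{OPT}_{n,\Sigma,\delta}=\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{\|\Sigma\|\log(1/\delta)/n}.$$

Diakonikolas et al. (2020) showed that filters attain it under finite variance, up to a logarithm that bucketing removes. Oliveira et al. (2026) removed the logarithm without bucketing for reweighting methods. Both works trim about $\varepsilon n+\log(1/\delta)$ points and argue by *stability*, which treats the trimmed set as arbitrary. Deleting $T$ arbitrary points can move the mean by $\sqrt{T/n}$ standard deviations, even for symmetric data, and by $(T/n)^{3/4}$ under bounded fourth moments. At $T=n/2$, such arguments cannot give consistency.

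Symmetry is known to help other estimators. Devroye et al. (2016) showed that no estimator is sub-Gaussian over a wide range of $\delta$ under finite variance alone, but that symmetry makes this possible on the line. Novikov et al. (2023) combined filtering with Huber losses to handle symmetric product and elliptical laws without moments, with a better dependence on $\varepsilon$ than ours. Neither work concerns over-filtering.

**Algorithm 1** Filterpd (Anonymous)

```
Require: samples z_1, ..., z_n and a number of deletions T < n
1: S = {1, ..., n}
2: repeat T times (stop if all remaining points coincide):
3:     m = mean of S;  v = a leading eigenvector of the covariance of S
4:     delete one i in S, with probability proportional to <v, z_i - m>^2
5: return the mean of S
```

We denote the output by $\widehat\theta_T$. Ties between eigenvectors may be broken by any rule.

**Theorem 1.** *Let $P$ be symmetric about $\mu$ with covariance $\Sigma$, and let $K=p+\log(1/\delta)+\varepsilon n$. If $CK\le T<n$, then on an $\varepsilon$-corrupted sample, with probability at least $1-\delta$,*

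$$\|\widehat\theta_T-\mu\|\lesssim\Big(\frac{n}{n-T}\Big)^{2}\sqrt{\frac{\|\Sigma\|K}{n}}.$$

**Remarks:** The single choice $T=\lfloor n/2\rfloor$ serves every $\delta$ and $\varepsilon$ with $K\le cn$. For isotropic data its error is $O(\mathrm{OPT}_{n,\Sigma,\delta}+\sqrt{\varepsilon\|\Sigma\|})$.

The idea of the proof is that the survivors resemble a sample from $P$ reweighted by $e^{-H}$, for a data-dependent quadratic polynomial $H$. Although $H$ has order $p^2$ coefficients, choosing it adaptively costs only $\sqrt{p/n}$. Under symmetry, only the linear part of $H$ creates bias. This part grows at most quadratically in $n/(n-T)$ because $v$ is a leading eigenvector. All proofs are in the appendix.

### 2.1 Provable Guarantees without Moments or without Symmetry

**Theorem 2.** *Let $P$ be symmetric about $\mu$. Let $\sigma>0$ satisfy $\mathbb E\min\{\langle v,X-\mu\rangle^2/\sigma^2,1\}\le2^{-12}$ for all unit $v$, and let $K=p\log^6n+\log(1/\delta)+\varepsilon n$. If $CK\le n$ and $n/4\le T<n$, then on an $\varepsilon$-corrupted sample, with probability at least $1-\delta$,*

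$$\|\widehat\theta_T-\mu\|\lesssim\Big(\frac{n}{n-T}\Big)^{2}\sigma\sqrt{\frac Kn}.$$

**Remarks:** Every distribution has such a $\sigma$, and the algorithm does not need to know it. For the standard isotropic $\alpha$-stable law, $\sigma$ depends only on $\alpha$. This includes the Cauchy law.

**Theorem 3.** *Let $P$ have mean $\mu$, covariance $\Sigma$ and bounded fourth moments, and let $K=r(\Sigma)+\log(1/\delta)+\varepsilon n$. If $CK\le T\le cn$, then on an $\varepsilon$-corrupted sample, with probability at least $1-\delta$,*

$$\|\widehat\theta_T-\mu\|\lesssim \mathrm{OPT}_{n,\Sigma,\delta}+\sqrt{\|\Sigma\|}\Big(\sqrt\varepsilon+\frac Tn\Big).$$

**Remarks:** The bias is below the $(T/n)^{3/4}$ barrier for stability arguments, and up to order $\sqrt{nK}$ deletions are free. For $\varepsilon=0$, the choice $T=\lceil\sqrt n\rceil$ attains $\mathrm{OPT}_{n,\Sigma,\delta}$ at every $\delta$ with $r(\Sigma)+\log(1/\delta)\le c\sqrt n$.

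## 3 Existence of a Symmetry-Breaking Threshold

Suppose the survivors consist of $a$ copies of $+1$ and $b$ copies of $-1$. Their scores are proportional to $b^2$ and $a^2$, so

$$\Pr(\text{a }{+1}\text{ is deleted})=\frac{ab^2}{ab^2+ba^2}=\frac b{a+b}.\tag{1}$$

This is the OK Corral process of Williams and McIlroy (1998), in which an evenly matched gunfight leaves order $n^{3/4}$ survivors; see also Kingman (1999). The next theorem is a quantitative form of their phenomenon. Together with Theorem 1, it shows that this urn has the worst amplification exponent among all symmetric finite-variance laws.

**Theorem 4.** *Let $P$ be uniform on $\{-1,1\}$, let $\varepsilon=0$, and let $e^{-cn}\le\delta\le c$. For every $T<n$, with probability greater than $\delta$,*

$$|\widehat\theta_T|\ge c\min\Big\{1,\Big(\frac n{n-T}\Big)^2\sqrt{\frac{\log(1/\delta)}n}\Big\}.$$

Applying Theorems 1 and 4 with fixed $\delta$ gives the threshold.

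**Corollary 5.** *Fix $p$, let $\varepsilon=0$, and let $T=T_n\to\infty$. Filterpd is consistent for every symmetric finite-variance law on $\mathbb R^p$ if and only if $(n-T)/n^{3/4}\to\infty$.*

**Remarks:** The randomness in Step 4 is essential. Always deleting the largest score removes only minority points here, which gives error at least $\min\{1,T/(n-T)\}$. A skewed two-point law shows that the term $T/n$ in Theorem 3 is necessary (Appendix F).

## 4 Discussion

Random deletion distorts a sample much less than arbitrary deletion, which is why Filterpd is so insensitive to $T$. We do not know whether $p$ can be replaced by $r(\Sigma)$ in Theorem 1, or whether the logarithms in Theorem 2 are needed. Our lower bound concerns the dependence on $n$, $T$ and $\delta$. We do not claim that the term $\sqrt\varepsilon$ is optimal under symmetry.

## Appendix A: Preliminaries

By equivariance, assume $\mu=0$, with $\|\Sigma\|=1$ in Theorems 1 and 3 and $\sigma=1$ in Theorem 2. Put $\rho=\sqrt{K/n}$, which the hypotheses make smaller than any required constant. Call an event *likely* if it has probability at least $1-Ce^{-K}$. The proofs remain valid when $K$ is multiplied by a constant, so it suffices to show that each conclusion is likely.

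Let $S_j$ be the set of survivors after $j$ deletions, with size $N_j=n-j$, mean $m_j$ and unit leading eigenvector $v_j$. Let $\lambda_j$ be the top eigenvalue of their covariance. Put $\Lambda_j=N_j\lambda_j$ and $A_j=\sum_{i\in S_j}z_iz_i^\top$. Since $S_l\subseteq S_j$ for $l\ge j$,

$$\Lambda_l\le\Lambda_j,\qquad \|m_l-m_j\|^2\le\Lambda_j/N_l,\qquad \|A_j\|\le N_j(\lambda_j+\|m_j\|^2).\tag2$$

If $\Lambda_j=0$, the process is frozen. Statements about its steps refer to steps before that time.

Let $s_i,s_{ik}$ be independent uniform signs. Besides standard concentration inequalities (Boucheron et al., 2013), we use the following facts.

- **(T1)** Slabs $\{x:\ell(x)^2\le t\}$, with $\ell$ affine, have VC dimension $O(p)$. By Dudley's bound, $\mathbb E\sup_{\text{slabs }I}|\sum_i s_i\beta_i\mathbf 1\{x_i\in I\}|\lesssim\sqrt p\,\|\beta\|$.
- **(T2)** If each $\phi_i$ is $\beta_i$-Lipschitz on a subset of $\mathbb R^2$, then $\mathbb E\sup_t\sum_is_i\phi_i(t_i)\le\sqrt2\,\mathbb E\sup_t\sum_{i,k}s_{ik}\beta_it_{ik}$ (Maurer, 2016).
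- **(T3)** Let $Z=\sup_f\sum_i(f(Y_i)-\mathbb Ef(Y_i))$, with $Y_i$ i.i.d., $|f|\le C$ and $n\operatorname{Var}f\le V$. Then $\log\mathbb Ee^{cZ}\lesssim\mathbb EZ+V$ (Bousquet's inequality; Boucheron et al., 2013, Theorem 12.5).
- **(T4)** Any $M$ quadratic polynomials in $d$ variables have at most $(CM)^d$ sign patterns (Warren, 1968).

**Exponential clocks.** We embed the filter in continuous time, as is customary for urns (Athreya and Karlin, 1968). Give the points i.i.d. clocks $\xi_i\sim\mathrm{Exp}(1)$, independent of the data. Set $H_0=0$ and

$$q_j(x)=\langle v_j,x-m_j\rangle^2,\qquad \Delta_j=\min_{i\in S_j}\frac{\xi_i-H_j(z_i)}{q_j(z_i)},\qquad H_{j+1}=H_j+\Delta_jq_j.$$

Delete the minimizing index. Let $\mathcal F_j$ record the clean and corrupted data, the first $j$ deletions, and $\Delta_0,\dots,\Delta_{j-1}$. Memorylessness gives three facts:

- The deletions have the law prescribed by Algorithm 1.
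- The variables $W_j=\Lambda_j\Delta_j$ are i.i.d. $\mathrm{Exp}(1)$. After freezing, extend them by independent copies.
- Given $\mathcal F_j$, the residual clocks $\xi_i-H_j(z_i)$, $i\in S_j$, are i.i.d. $\mathrm{Exp}(1)$. Those of deleted points are nonpositive.

Fix a smooth $\chi$ supported in $[0,1]$ such that $\psi=\chi^2$ satisfies $\int\psi(y)e^{-y}dy=1$. For every $\mathcal F_j$-measurable $h\ge0$, the third fact gives

$$\mathbb E\big[\psi(\xi_i-H_j(z_i)-h)\mid\mathcal F_j\big]=e^{-h}\,\mathbf 1\{i\in S_j\}.\tag3$$

This identity lets us replace the survival indicator by a smooth function of $H_j$.

## Appendix B: The Initial Phase

The next lemma follows the usual analysis of filters. It uses minimax duality as in Diakonikolas et al. (2020) and Gaussian rounding as in Depersin and Lecué (2019).

**Lemma 1.** *In Theorems 1–3, there is a deterministic $j_0\le\min\{T,n/4\}$ for which the following is likely: $\Lambda_{j_0}\lesssim n$, and $\|m_j\|^2\lesssim1+\lambda_j$ for all $j\le n/2$.*

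*Proof.* In Theorems 1 and 3, take $\kappa=1/\rho$ and $B=CK$. In Theorem 2, take $\kappa=1$ and $B=n/2048$. In all cases $K\le B\le n/2048$ and $\Gamma:=16B\kappa^2\lesssim n$. It is likely that

$$\sup_{\|v\|=1}\sum_i\min\{\langle v,x_i\rangle^2/\kappa^2,1\}\le B.$$

For Theorem 2, this follows from (T1) and bounded differences, since each summand is a mixture of indicators of complements of slabs. In the other cases, each sum has mean and variance at most $K$. Symmetrization and contraction bound the expected centered supremum by $C\rho\sqrt{n\operatorname{tr}\Sigma}\lesssim K$, and (T3) applies. Replacing $x_i$ by $z_i$ raises the bound to at most $2B$.

Let $M\succeq0$ have trace one, and let $g\sim N(0,M)$. Since $\Pr(\langle g,z\rangle^2\ge z^\top Mz)\ge1/4$,

$$\sum_i\min\{z_i^\top Mz_i/\kappa^2,1\}\le4\,\mathbb E(1+\|g\|^2)\cdot2B=16B.$$

Apply the minimax theorem to $\sum_i[(1-\omega_i)z_i^\top Mz_i/\kappa^2+\omega_i]$. It gives $\omega\in[0,1]^n$ with $\sum\omega_i\le16B$ and $\|\sum(1-\omega_i)z_iz_i^\top\|\le\Gamma$.

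Fix $j\le n/2$ and a unit $v$. Put $y_i=\langle v,z_i\rangle$ and $\bar y=\langle v,m_j\rangle$. With sums over $S_j$,

$$\bar y\sum(1-\omega_i)=\sum(1-\omega_i)y_i+\sum\omega_i(y_i-\bar y).$$

Cauchy–Schwarz gives $N_j|\bar y|/2\le\sqrt{N_j\Gamma}+\sqrt{16B\Lambda_j}$. Hence $N_j\bar y^2\le8\Gamma+\Lambda_j/8$, which proves the bound on $m_j$.

Now take $v=v_j$. If $\Lambda_j>72\Gamma$, then

$$\sum(1-\omega_i)q_j(z_i)\le18\Gamma+\Lambda_j/4\le\Lambda_j/2.$$

The deleted index $i$ then has $\mathbb E[\omega_i\mid\mathcal F_j]\ge1/2$, so $\mathbb E[e^{-\omega_i}\mid\mathcal F_j]\le e^{-1/4}$. The deleted weights total at most $16B$. For $j_0=\lceil68B\rceil$, monotonicity of $\Lambda_j$ therefore gives $\Pr(\Lambda_{j_0}>72\Gamma\mid\mathcal F_0)\le e^{16B-j_0/4}\le e^{-K}$. ∎

## Appendix C: The Filter Does Not Overfit

Let $\mathcal H$ be the set of nonnegative polynomials of degree at most two. Let $\mathcal H_1\subset\mathcal H$ consist of those whose quadratic part has trace at most one. Define the even function

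$$H^+(x)=\log\big(e^{H(x)}+e^{H(-x)}\big)\ge H(x).$$

Every $H\in\mathcal H$ can be written as $H(x)=\mathbb E\,\ell(x)^2$ for a centered Gaussian random affine function $\ell$.

**Lemma 2.** *Fix points $x_i$ and numbers $a_i$, and let $H^\sharp$ denote either $H$ or $H^+$. Then*

$$\mathbb E\sup_{H\in\mathcal H}\sum_is_ia_i\psi(\xi_i-H^\sharp(x_i))\lesssim\sqrt p\,\|a\|.$$

*Over $\mathcal H_1$, the right side may be replaced by $(\sum_ia_i^2(1+\|x_i\|^2))^{1/2}$.*

*Proof.* Let $G_H=(1+H)^{-1/2}$. The $i$th term is a function of $(G_H(x_i),G_H(-x_i))\in(0,1]^2$. Each partial derivative vanishes when the corresponding value of $H$ exceeds $\xi_i$. The Lipschitz constant is therefore at most $\beta_i=C|a_i|(1+\xi_i)^{3/2}$. Both classes are invariant under $x\mapsto-x$, so by (T2) it suffices to bound $\mathbb E\sup_H\sum s_i\beta_iG_H(x_i)$.

With an independent $\nu\sim N(0,1)$,

$$G_H(x)=\mathbb Ee^{-\ell(x)^2/2}=\mathbb E\cos(\nu\ell(x)).$$

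The first formula expresses $G_H$ as a mixture of slab indicators, so (T1) gives the bound $C\sqrt p\|\beta\|$.

For $H\in\mathcal H_1$, the gradient $\zeta$ of $\nu\ell$ satisfies $\mathbb E\|\zeta\|^2\le1$. The second formula gives

$$\Big|\sum s_i\beta_iG_H(x_i)\Big|\le2\sup_\zeta\frac{\big|\sum s_i\beta_ie^{\sqrt{-1}\langle\zeta,x_i\rangle}\big|}{1+\|\zeta\|^2}.$$

By contraction, the numerator has expected supremum $\lesssim\|\beta\|+2^l(\sum\beta_i^2\|x_i\|^2)^{1/2}$ over $\|\zeta\|\le2^l$. Sum these bounds over $l\ge0$ with weights $4^{-l}$.

In both cases, average over the clocks using $\mathbb E\beta_i^2\lesssim a_i^2$. ∎

Let $\xi_i'=\xi_i$ for uncorrupted indices, and let $\xi'_i$ be a fresh clock otherwise. The pairs $(x_i,\xi_i')$ are i.i.d. with independent components. For $u\in\mathbb R^p$, put

$$a_i=\rho\langle u,x_i\rangle\mathbf 1\{|\rho\langle u,x_i\rangle|\le1\}.$$

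In Theorems 1 and 2, define

$$f_i(H)=\psi(\xi_i'-H^+(x_i)),\qquad Z(u)=\sup_{H\in\mathcal H}\sum_i(a_i-a_i^2)f_i(H).$$

In Theorem 3, define instead

$$f_i(H)=\psi(\xi_i'-H(x_i)),\qquad Z(u)=\sup_{H\in\mathcal H_1}\sum_i\big(a_if_i(H)-\mathbb E\,a_if_i(H)\big).$$

**Lemma 3.** *We have $\log\mathbb Ee^{cZ(u)}\le\Phi(u)$, where $\Phi(u)=CK(1+u^\top\Sigma u)$ in Theorems 1 and 3, and $\Phi(u)=CK$ in Theorem 2.*

*Proof.* In Theorem 1, drop the terms $-a_i^2f_i$. The remaining process is centered, since $a_i$ is odd and $f_i$ is even in $x_i$. In Theorems 1 and 3, apply (T3) with $V=CKu^\top\Sigma u$. Symmetrization and Lemma 2 bound the expected supremum by $C\sqrt{KV}$. For Theorem 3, this uses $\mathbb E\langle u,X\rangle^2\|X\|^2\le C_4\,u^\top\Sigma u\operatorname{tr}\Sigma$.

For Theorem 2 we use the negative terms to localize, in the manner of Srebro et al. (2010) and Liang et al. (2015). The number $U$ of clocks above $\log n$ satisfies $\mathbb Ee^U\le e^2$, and these indices contribute at most $CU$. Drop them. Condition on the clocks and the unordered pairs $\{\pm x_i\}$, so that only the signs of the $a_i$ remain random.

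Define

$$d(H,H')=\max_{x=\pm x_i}|H(x)\wedge\log n-H'(x)\wedge\log n|,\qquad \mathcal H^V=\Big\{H:\sum a_i^2f_i(H)\le V\Big\}.$$

The map $H\mapsto\chi(\xi'_i-H^+(x_i))$ is $C$-Lipschitz for $d$. Factoring a difference of squares gives, on $\mathcal H^V$,

$$\sum a_i^2(f_i(H)-f_i(H'))^2\lesssim V\,d(H,H')^2,\qquad\sum a_i^2f_i(H)^2\lesssim V.$$

Let $\alpha\in[1/n,1]$, and let $\tilde H$ be the average of $q=\lceil C\alpha^{-2}\log^3n\rceil$ independent copies of $\ell^2$. With positive probability, $|\tilde H-H|\le\alpha H/\log n$ at all the points $\pm x_i$, and then $d(H,\tilde H)\le\alpha$.

The signs of $\tilde H(\pm x_i)-k\alpha$, for integers $0\le k\le\alpha^{-1}\log n$, determine $\tilde H$ to within $\alpha$ in $d$. These are $O(n^3)$ quadratics in $q(p+1)$ variables. By (T4), $\mathcal H$ splits into $\exp(Cp\alpha^{-2}\log^4n)$ classes of diameter at most $3\alpha$. Dudley's integral, cut off at $\alpha=1/n$, gives

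$$\mathbb E\sup_{\mathcal H^V}\sum a_if_i(H)\lesssim\sqrt{Vp}\,\log^3n\le\sqrt{VK}.$$

Fix $t\ge K$ and put $V_l=2^lt$. By concentration of Rademacher suprema, with probability at least $1-2e^{-t}$, the supremum over $\mathcal H^{V_l}$ is at most $C\sqrt{V_l(t+l)}$ for all $l\ge0$. On $\mathcal H^{V_l}\setminus\mathcal H^{V_{l-1}}$, the subtracted sum exceeds $V_l/2$. Thus $Z(u)\le CU+Ct$ with that probability. Integrating over $t$ proves the claim. ∎

Put $b_j=\sum_{l<j}\Delta_l\langle v_l,m_l\rangle v_l$, so that $H_j(-x)-H_j(x)=4\langle b_j,x\rangle$. Also put $\mu(H)=\int xe^{-H(x)}dP(x)$.

**Lemma 4.** *In Theorems 1 and 2, it is likely that for all $j$,*

$$\|m_j\|\le2(\|b_j\|+C_1\rho)(\lambda_j+\|m_j\|^2)+C_1\rho\,n/N_j.\tag4$$

*In Theorem 3, it is likely that whenever $H_j\in\mathcal H_1$,*

$$\|N_jm_j-n\mu(H_j)\|\lesssim\rho(\|A_j\|+n).\tag5$$

*Proof.* In Theorems 1 and 2, set

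$$w_j(x)=e^{H_j(x)-H_j^+(x)}=\tfrac12\big(1-\tanh(2\langle b_j,x\rangle)\big),\qquad R_j=\sum_{i\in S_j}w_j(z_i)z_i.$$

In Theorem 3, set $w_j=1$ and $R_j=N_jm_j-n\mu(H_j)$, and assume $H_j\in\mathcal H_1$.

By (3), uncorrupted indices satisfy $\mathbb E[f_i(H_j)\mid\mathcal F_j]=w_j(z_i)\mathbf 1\{i\in S_j\}$. For $a=y\mathbf 1\{|y|\le1\}$, we have

$$y-y^2\le a-a^2\le a\le y+y^2.$$

Corrupted indices cost $O(1)$ each, because $y-y^2\le1/4$ and the summands of $Z$ are bounded. Evaluating the supremum $Z(u)$ at $H_j$ therefore gives

$$\rho\langle u,R_j\rangle\le\rho^2u^\top A_ju+\mathbb E[Z(u)\mid\mathcal F_j]+C\Phi(u).\tag6$$

We make this uniform in $u$ by Gaussian perturbation, following Catoni and Giulini (2017). Let $\Psi$ be the average of $e^{cZ(u)-\Phi(u)}$ over $u\sim N(0,I/K)$. By Lemma 3, $\mathbb E\Psi\le1$. By Doob's inequality, it is likely that $\mathbb E[\Psi\mid\mathcal F_j]\le e^K$ for all $j$.

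For a unit $u_0$, the law $N(u_0,I/K)$ has relative entropy $K/2$ with respect to $N(0,I/K)$, and $\Phi$ has mean $O(K)$ under it. The Jensen and Donsker–Varadhan inequalities show that $\mathbb E[Z(u)\mid\mathcal F_j]$ has mean at most $CK$ under it, for all $u_0$ and $j$ at once. Averaging (6) and maximizing over $u_0$ gives

$$\|R_j\|\lesssim\rho\big(\|A_j\|+\operatorname{tr}A_j/K+n\big).$$

In Theorems 1 and 2, $K\ge p$, so $\operatorname{tr}A_j\le K\|A_j\|$. In Theorem 3, Chernoff's bound makes it likely that $\sum_i\min\{\|z_i\|^2/n,1\}\lesssim K$. Every survivor has $\|z_i\|^2\le\|A_j\|$, so $\operatorname{tr}A_j\lesssim K(\|A_j\|+n)$. In all cases $\|R_j\|\lesssim\rho(\|A_j\|+n)$, which proves (5).

For (4), write

$$N_jm_j=2R_j+\sum_{i\in S_j}z_i\tanh(2\langle b_j,z_i\rangle).$$

By Cauchy–Schwarz, the last sum has norm at most $2\|b_j\|\|A_j\|$. Now use (2). ∎

## Appendix D: Proof of Theorems 1 and 2

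Put $\pi_i=\Delta_i\lambda_i=W_i/N_i$ and $\eta_j=(K/N_j)^{1/3}$.

**Lemma 5.** *It is likely that for all $j\le l$ with $N_j\ge K$ and $N_l\ge N_j/2$,*

$$\Big|\sum_{i=j}^{l-1}\pi_i-\log\frac{N_j}{N_l}\Big|\lesssim\eta_j,\tag7$$

$$\frac{N_l}{N_j}\ge\exp\Big(-\sum_{i=j}^{l-1}\pi_i\frac{\lambda_j+\|m_i-m_j\|^2}{\lambda_i}\Big)-C\eta_j.\tag8$$

*Proof.* Fix $j$, and let $t=N_j\eta_j^2\ge K\ge p$. By the maximal Bernstein inequality, (7) fails for some $l$ with probability at most $2e^{-t}$.

Condition on $\mathcal F_j$, and consider

$$Z'=\sup_{Q\in\mathcal H}\sum_{i\in S_j}\big[e^{-Q(z_i)}-\psi(\xi_i-H_j(z_i)-Q(z_i))\big].$$

The summands are independent, bounded and centered. Symmetrization and Lemma 2 give $\mathbb E[Z'\mid\mathcal F_j]\lesssim\sqrt{pN_j}$. Combine the bounded-differences bound on the moment generating function with Doob's inequality. With probability at least $1-e^{-t}$, we get $\mathbb E[Z'\mid\mathcal F_l]\lesssim\sqrt{tN_j}=N_j\eta_j$ for all $l\ge j$.

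Taking $Q=H_l-H_j$ and using (3) gives $N_l\ge\sum_{S_j}e^{-Q(z_i)}-CN_j\eta_j$. The average of $q_i$ over $S_j$ is at most $\lambda_j+\|m_i-m_j\|^2$, so Jensen's inequality gives (8).

Finally, the failure probabilities sum to $3\sum_{N\ge K}\exp(-K^{2/3}N^{1/3})\lesssim e^{-K}$. ∎

Assume from now on that the conclusions of Lemmas 1, 4 and 5 hold. The rest of the proof is deterministic. We choose a large constant $L$ and then a much larger constant $D$. Until Step 3, hidden constants depend on neither. Define

$$e_j=\rho(n/N_j)^2,\qquad\tau=T\wedge\min\{j:\lambda_j\le D^2e_j^2\}.$$

For $j_0\le j<\tau$, we have $D^2e_j^2<\lambda_j\lesssim n/N_j$. For $j<j_0$, we have $N_j\ge3n/4$. Hence

$$N_j^3\ge Kn^2\quad\text{for all }j<\tau.\tag9$$

Summing (7) over successive halvings of $N$ gives

$$\sum_{l=i}^{j-1}\pi_l\le\log(N_i/N_j)+C\qquad(i\le j\le\tau).\tag{10}$$

In particular, each dyadic range of $N$ carries $\pi$-mass $O(1)$. We prove by induction that

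$$\|m_j\|\le Le_j(1+\lambda_j)\qquad(j\le\tau).\tag{11}$$

The case $j=0$ follows from (4) and Lemma 1.

We will use one observation twice. If $i\le J<\tau$, then (2) gives $\lambda_i\ge D^2e_J^2N_J/N_i$. If also $\lambda_i\lesssim1$ and (11) holds at $i$, it follows that

$$\|m_i\|^2/\lambda_i\lesssim L^2e_i^2/\lambda_i\le(L/D)^2(N_J/N_i)^3.\tag{12}$$

**Step 1: the leading eigenvalue is almost decreasing.** Suppose $J<\tau$ and (11) holds below $J$. We claim that $\lambda_J\le6\lambda_i$ for all $i\le J$.

Put $\varphi_i=(N_J/N_i)^{1/3}$, and let $k$ minimize $\lambda_ie^{-\varphi_i}$ over $i\le J$. Then $\lambda_k\le3\lambda_i$ for all $i\le J$. If $N_k<2N_J$, then (2) gives $\lambda_J\le2\lambda_k$, and the claim follows.

Suppose instead that $N_k\ge2N_J$. Then $J\ge j_0$, so $\lambda_k\lesssim1$. Choose $l\le J$ with $N_l=\lceil N_k/2\rceil$. For $k\le i<l$ we have $\lambda_i\le2\lambda_k\lesssim1$, so (11) gives $\|m_i-m_k\|\lesssim Le_i$. By the second inequality in (12),

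$$\|m_i-m_k\|^2/\lambda_i\lesssim(L/D)^2\varphi_k.$$

By the choice of $k$, we also have $\lambda_k/\lambda_i\le e^{\varphi_k-\varphi_i}\le1$. This ratio is at most $1-c\varphi_k$ when $N_i\le3N_k/4$. By (7) and (9), those indices carry $\pi$-mass at least $\log(3/2)-C\eta_k\ge1/3$. So (8) and (7) give

$$\log2-C\eta_k\le\sum_{i=k}^{l-1}\pi_i\frac{\lambda_k+\|m_i-m_k\|^2}{\lambda_i}\le\log2+C\eta_k-\frac c3\varphi_k+C(L/D)^2\varphi_k.$$

But (9) gives $\eta_k=(K/N_J)^{1/3}\varphi_k\le(K/n)^{2/9}\varphi_k$. This is a contradiction when $K/n$ and $L/D$ are small.

**Step 2: the feedback has exponent two.** Let $1\le j\le\tau$, and assume (11) below $j$. By Step 1, $\lambda_i\le6\lambda_{j_0}\lesssim1$ for $j_0\le i<j$.

If $i<j_0$ and $\lambda_i\ge1$, Lemma 1 gives $\|m_i\|^2\lesssim\lambda_i$. Every other $i<j$ satisfies (12) with $J=j-1$. Summing over dyadic ranges, we obtain

$$\|m_{j-1}\|^2\lesssim\lambda_{j-1},\qquad\sum_{i<j}\Delta_i\|m_i\|^2=\sum_{i<j}\pi_i\frac{\|m_i\|^2}{\lambda_i}\lesssim1.\tag{13}$$

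Put $\gamma_i=\|b_i\|+C_1\rho$. Since $\gamma_{i+1}\le\gamma_i+\Delta_i\|m_i\|$, inequality (4) gives

$$\gamma_{i+1}\le\gamma_i\exp\big(2\pi_i+2\Delta_i\|m_i\|^2\big)+C_1\rho\frac{n\,\pi_i}{N_i\lambda_i}.$$

Iterating with (10) and (13), and then applying Step 1, we get

$$\gamma_j\lesssim e_j\Big(1+\sum_{i<j}\frac{N_i}n\frac{\pi_i}{\lambda_i}\Big)\lesssim e_j\Big(1+\frac1{\lambda_{j-1}}\Big).$$

By (2) and (13), $\lambda_j+\|m_j\|^2\lesssim\lambda_{j-1}$. The same quantity is also $\lesssim1+\lambda_j$. This follows from Lemma 1 if $j\le n/2$, and from $\lambda_{j-1}\lesssim1$ otherwise.

Substituting into (4) gives $\|m_j\|\le Ce_j(1+\lambda_j)$, with $C$ independent of $L$ and $D$. Taking $L\ge C$ closes the induction.

**Step 3: conclusion.** We have $\lambda_\tau\lesssim1$ in each of three cases:

- If $\tau>j_0$, then $\lambda_\tau\le2\lambda_{\tau-1}\lesssim1$.
- If $\tau=j_0$, this is Lemma 1.
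- If $\tau<j_0\le T$, then $\lambda_\tau\le D^2e_\tau^2\lesssim1$.

So (11) gives $\|m_\tau\|\lesssim e_\tau\le e_T$. If $\tau<T$, then (2) gives

$$\|m_T-m_\tau\|\le De_\tau\sqrt{N_\tau/N_T}\le De_T.$$

Hence $\|\widehat\theta_T\|\lesssim e_T$, which is the assertion of both theorems. ∎

## Appendix E: Proof of Theorem 3

Let $v$ be a unit leading eigenvector of $\Sigma$. By the Paley–Zygmund inequality, $\Pr(\langle v,x_1-x_2\rangle^2\ge1)\ge1/(8C_4)$. It is therefore likely that at least $4c'n$ of the pairs $(x_{2i-1},x_{2i})$ are separated by $1$ in direction $v$, where $c'>0$ depends only on $C_4$.

For $c$ small, $T+\varepsilon n\le2c'n$, so at least $2c'n$ such pairs remain intact. Each contributes at least $1/2$ to $\sum_{S_j}\langle v,z_i-m_j\rangle^2$. Hence $\Lambda_j\ge c'n$ for all $j\le T$.

It is also likely that $\sum_{j<T}W_j\le2T$. The quadratic part of $H_T$ then has trace $\sum_{j<T}\Delta_j\le2T/(c'n)\le1$, so $H_T\in\mathcal H_1$. Lemma 1 and (2) give $\|A_T\|\lesssim n$. By (5),

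$$\|m_T\|\lesssim\rho+\|\mu(H_T)\|.$$

Since $P$ is centered and $|1-e^{-H}|\le H$, Cauchy–Schwarz and the fourth-moment bound give

$$\|\mu(H_T)\|\le\|H_T\|_{L^2(P)}\lesssim\sum_{j<T}\Delta_j(1+\|m_j\|^2)\lesssim\sum_{j<T}\Delta_j\lambda_j=\sum_{j<T}\frac{W_j}{N_j}\lesssim\frac Tn.$$

The third inequality uses Lemma 1 and $\lambda_j\ge c'$. Finally, $\rho\le\mathrm{OPT}_{n,\Sigma,\delta}+\sqrt\varepsilon$. ∎

## Appendix F: Proof of Theorem 4

Let $Y_j=N_jm_j$. Let $\tau$ be the smaller of $T$ and the first time at which all survivors coincide. By (1), before $\tau$ the increment of $Y_j$ is $\pm1$, with conditional mean $Y_j/N_j$.

Thus $M_j=(N_j+1)Y_j$ is a martingale up to $\tau$, and its increments have conditional variance at most $N_j^2$. Given the sample, $\operatorname{Var}M_\tau\le(n+1)^3/3$. By Chebyshev's inequality, $|M_\tau-M_0|\le(n+1)^{3/2}$ with conditional probability at least $2/3$.

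The standard lower bound on binomial tails gives

$$|Y_0|\ge c'\sqrt{n\log(1/\delta)}\ge2\sqrt{n+1}$$

with probability at least $2\delta$, provided $e^{-cn}\le\delta\le c$. So $|M_\tau|\ge|M_0|/2$ with probability at least $4\delta/3$. On this event, either the survivors coincide and $|\widehat\theta_T|=1$, or $\tau=T$ and

$$|\widehat\theta_T|=\frac{|M_T|}{N_T(N_T+1)}\ge\frac{n|Y_0|}{4N_T^2}.$$

This proves the theorem. ∎

Finally, consider a law on $\{-1,1\}$ with mean $1/2$, and let $T\le n/8$. With probability $1-e^{-cn}$, both values occur more than $T$ times. The same martingale then gives

$$\mathbb E[\widehat\theta_T\mid\mathcal F_0]=m_0\,\frac{n(n+1)}{N_T(N_T+1)}.$$

The bias is therefore of order $T/n$, matching Theorem 3.
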